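# Uniform Tail Asymptotics for the Largest Eigenvalue of Wishart Matrices with Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the upper tail of the largest eigenvalue of β-Wishart matrices. Jiang, Leder and Xu found an asymptotic equivalent of this tail for identity covariance, $p/n^{5/3}\to\infty$, and thresholds proportional to $p$. We remove all three restrictions. For every $\beta>0$ we give one explicit approximation whose relative error tends to zero with the tail probability, uniformly in the sample size $n$, the dimension $p$, the covariance matrix and the threshold. As a consequence, we answer two questions of Jiang, Leder and Xu about their importance sampling algorithm.

## 1. Introduction

Tests based on the largest eigenvalue of a sample covariance matrix are often run at very small significance levels. Calibrating them requires tail approximations with small relative error, which neither a limit law nor a large deviation principle supplies. The null covariance need not be the identity, because the noise may be correlated or some signals may already be known to be present. It is also seldom clear which asymptotic regime describes a given data set. We therefore look for an approximation that holds in all regimes at once.

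### 1.1. Problem setting and related studies

Fix $\beta>0$ and put $\alpha=\beta/2$. The symbols $\xi_1,\xi_2,\dots$ denote independent gamma variables with shape $\alpha$ and mean one. If $P$ is a monic polynomial with real zeros $\lambda_1,\dots,\lambda_n$, its *$\sigma$-update* is

$$\tilde P(x)=P(x)\Big(1-\sigma\sum_{i=1}^n\frac{\xi_i}{x-\lambda_i}\Big).\tag{1}$$

This is the characteristic polynomial of $\operatorname{diag}(\lambda)+\sigma\sqrt\xi\sqrt\xi^{\top}$. Given $\sigma_1\ge\dots\ge\sigma_p>0$, let $P_0(x)=x^n$ and let $P_j$ be the $\sigma_j$-update of $P_{j-1}$, with fresh variables at each step. The zeros $\lambda_{(1)}\ge\dots\ge\lambda_{(n)}$ of $P_p$ form the β-Wishart ensemble of Forrester (2013).

For $\beta=1,2,4$ these are the eigenvalues of $\mathbf X\mathbf X^*$, where the $n$ rows of $\mathbf X$ are independent centered real, complex or quaternion Gaussian vectors whose covariance $\Sigma$ has eigenvalues $\sigma_j$. When $\Sigma=\mathbf I_p$, the points $\beta\lambda_{(i)}$ form the β-Laguerre ensemble of Jiang, Leder and Xu (2017), cited below as JLX.

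Theorem 1 of JLX gives an equivalent of $\mathbb P(\beta\lambda_{(1)}>px)$ for $\Sigma=\mathbf I_p$, fixed $x>\beta$ and $p/n^{5/3}\to\infty$. If only $p/n\to\infty$, it gives the logarithm up to $O(n^{5/2}p^{-3/2})$. For white matrices with comparable dimensions, Forrester (2012) derived the density outside the bulk from a Gaussian fluctuation formula; see Borot and Guionnet (2013) for rigorous one-cut expansions. Baslingker et al. (2025) obtained sharp moderate deviation exponents. The right tail of the limiting Tracy–Widom law was studied by Dumaz and Virág (2013). Its full expansion was predicted by Borot and Nadal (2012) and proved by Duan (2027).

For general $\Sigma$, Husson and McKenna (2023) proved a large deviation principle, confirming formulas of Maillard (2021). They assume $\beta\in\{1,2\}$, comparable dimensions, and a convergent population spectrum without outliers. When $\beta=2$ there is also an exact determinantal kernel (Baik, Ben Arous and Péché, 2005). We know of no earlier relative-error formula covering arbitrary $\Sigma$ and $\beta$.

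### 1.2. Our contributions

Theorem 1 approximates $\mathbb P(\lambda_{(1)}>t)$ with relative error $O(|\log\mathbb P(\lambda_{(1)}>t)|^{-1/5})$, with a constant depending on $\beta$ alone. Either dimension may be bounded, and $\Sigma$ may have any number of spikes of any size. The threshold may lie in the moderate deviation range, in the large deviation range, or beyond.

Theorem 2 returns to white matrices. It shows that the JLX sampling measure approaches the conditional law in total variation whenever $p/n\to\infty$, and that their estimator is strongly efficient when $p/n$ has a finite limit. These questions were left open in their Remarks 3 and 6.

Section 2 states the results and Section 3 gives a numerical comparison. Section 4 proves the theorems from the lemmas in Appendix A. Constants $C$, including those in $O(\cdot)$, depend only on $\beta$ and on the orders of the moments under discussion.

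## 2. Main results

### 2.1. Tail probability approximation of $\lambda_{(1)}$

Put $s_j=1/\sigma_j$ and

$$h(w)=\frac nw+\sum_{j=1}^p\frac1{s_j-w},\qquad 0<w<s_1 .\tag{2}$$

This function is strictly convex and tends to infinity at both ends. For $t>t_*:=\min h$, let $\theta_-<\theta_+$ be the two solutions of $h=t$, and set

$$\Delta=\theta_+-\theta_-,\qquad D_\pm=|h'(\theta_\pm)|,\qquad I=\int_{\theta_-}^{\theta_+}(t-h(w))\,dw.\tag{3}$$

Define also

$$b_j=\frac1{s_j-\theta_-},\qquad c_j=\frac1{s_j-\theta_+},\qquad q_j=\frac{s_jb_jc_j^2}{\sum_l s_lb_lc_l^2}.\tag{4}$$

Let $K$ be $\sqrt{2\pi}$ times the density at $0$ of the unit-variance sum $\sum_j\sqrt{\alpha q_j}\,(\xi_j-1)$. Let $S(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x}/\Gamma(x)$. Our approximation is

$$\Psi(t)=\frac{\Gamma(\alpha)}{2\pi}\,S(\alpha n)\,K\Big(\frac{\theta_+}{\theta_-}\Big)^{\alpha-1}\Big(\frac{D_-}{D_+}\Big)^{1/2}\frac{e^{-\alpha I}}{(\alpha\Delta^2D_-)^{\alpha}}.\tag{5}$$

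Write $\rho$ for the density of $\lambda_{(1)}$.

**Theorem 1.** *For every $\beta>0$ there are constants $I_0$ and $C$ with the following property. For all $n,p\ge1$, all $\sigma_1\ge\dots\ge\sigma_p>0$ and all $t>t_*$ with $I\ge I_0$,*

$$\Big|\frac{\mathbb P(\lambda_{(1)}>t)}{\Psi(t)}-1\Big|+\Big|\frac{\rho(t)}{\alpha\Delta\Psi(t)}-1\Big|\le CI^{-1/5}.\tag{6}$$

*Moreover, every $t$ with $\mathbb P(\lambda_{(1)}>t)\le1/C$ satisfies these conditions, and the left side of (6) is then at most $C|\log\mathbb P(\lambda_{(1)}>t)|^{-1/5}$.*

**Remark 1.** If $\Sigma=\mathbf I_p$, then $\theta_\pm$ are the roots of $t\theta^2-(t+n-p)\theta+n=0$, $K=S(\alpha p)$, and
$$I=t\Delta-n\log\frac{\theta_+}{\theta_-}+p\log\frac{1-\theta_+}{1-\theta_-}.$$
The choice $t=px/\beta$ extends the equivalent in Theorem 1 of JLX to all dimensions.

**Remark 2.** The exponent $\alpha I$ is the finite-size form of the rate found by Maillard and by Husson and McKenna. The factor $K$ describes how many population directions share the deviation. By (A.10) and dominated convergence, $K\to1$ when $\max q_j\to0$. Likewise $K\to S(\alpha k)$ when $k$ of the weights tend to $1/k$, as for a dominant spike of multiplicity $k$. The theorem holds uniformly across the transitions between these cases. We do not claim that the exponent $1/5$ is optimal.

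### 2.2. Efficient simulation for white Wishart matrices

Let $\Sigma=\mathbf I_p$ and $p\ge n$. The JLX algorithm draws $\lambda_{(2)},\dots,\lambda_{(n)}$ from the white ensemble with parameters $(n-1,p-1)$. It then takes $\lambda_{(1)}$ to be $t\vee\lambda_{(2)}$ plus an independent exponential variable, whose rate we write as $\mu\alpha\Delta$. Let $Q$ be the resulting law and $L=(d\mathbb P/dQ)1_{\{\lambda_{(1)}>t\}}$ the unbiased estimator.

**Theorem 2.** *If $I\to\infty$ and $\mu$ stays in a compact subset of $(0,2)$, then*

$$\frac{E^Q[L^2]}{\mathbb P(\lambda_{(1)}>t)^2}\le\frac{1+o(1)}{\mu(2-\mu)}\Big(\frac{\theta_+}{\Delta}\Big)^{2\beta}.\tag{7}$$

*In particular, the following hold for $t=px/\beta$ with $x$ fixed and $p\to\infty$.*

(i) *Suppose $p/n\to\infty$, $x>\beta$, and the rate is the JLX choice $\alpha(1-\beta/x)$. Then the left side of (7) tends to $1$, and the total variation distance between $Q$ and $\mathbb P(\cdot\mid\lambda_{(1)}>t)$ tends to $0$.*

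(ii) *Suppose $p/n\to\gamma\in[1,\infty)$, $\gamma x>\beta(1+\sqrt\gamma)^2$, and $\mu$ is as above. Then the left side of (7) is bounded, so $L$ is strongly efficient.*

## 3. Numerical study

The table evaluates (5) for $\beta=1$, $\Sigma=\mathbf I_p$ and $t=px$. The last two columns are taken from Tables 1 and 2 of JLX.

| $n$ | $p$ | $x$ | Formula (5) | JLX simulation | JLX approximation |
|---|---|---|---|---|---|
| 10 | 100 | 3 | 9.63e-15 | 9.24e-15 | 7.91e-15 |
| 10 | 100 | 4 | 2.26e-29 | 2.21e-29 | 2.03e-29 |
| 50 | 100 | 4 | 3.24e-11 | 3.09e-11 | 2.18e-11 |
| 50 | 100 | 5 | 3.11e-24 | 3.05e-24 | 2.27e-24 |

## 4. Proof of Theorems

Write $\theta=\theta_-$, $D=D_-$, $\nu=\theta^2D$ and $\varepsilon=I^{-1/5}$, and assume that $I$ is large. Put

$$F(w)=tw-n\log w+\sum_j\log(1-\sigma_jw),\tag{8}$$

so that $F'=t-h$ and $I=F(\theta_+)-F(\theta)$. For $a>0$ let
$$U_a(t;n,\sigma)=E[P_p(t)^a;\ \lambda_{(1)}<t],\qquad \kappa_a=\frac a2+\frac{a(a-1)}\beta ,$$
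with $U_a=1$ when $n=0$.

Let $v_j=\sigma_j\xi_j$. We write $\langle g\rangle_t$ for $E[g(v)\mid\sum v_j=t]$ multiplied by the density of $\sum v_j$ at $t$. Put $X=\sum\sigma_jv_j$ and $Z=\sum b_jv_j$. On $\{\sum v_j=t\}$ define $\sigma'_l=1/s'_l$ by

$$\prod_{l=1}^{p-1}(s'_l-x)=\frac1t\sum_{j=1}^pv_j\prod_{l\ne j}(s_l-x).\tag{9}$$

These points interlace: $s_l\le s'_l\le s_{l+1}$.

**Outline of proofs.** As in JLX and Forrester (2012), we separate the largest eigenvalue and are left with a moment of a characteristic polynomial. For general $\Sigma$ the remaining ensemble has the random covariance $\sigma'$, and Lemma 1 gives

$$\rho(t)=\frac{\alpha^{\alpha(n-1)}\Gamma(\alpha)}{\Gamma(\alpha n)}\Big\langle X^{-\alpha(n-1)}U_\beta(t;n-1,\sigma')\Big\rangle_t.\tag{10}$$

Lemmas 2–4 evaluate $U_a$ by following the solution of $P_j'/P_j=\theta$ through the updates. This point is the barrier of Batson, Spielman and Srivastava (2012), applied to random updates by Srivastava and Vershynin (2013). Exceptional paths are controlled by an identity for integer moments, of the type of the $\beta\leftrightarrow4/\beta$ dualities of Desrosiers (2009). Lemmas 5 and 6 evaluate the outer average by a double contour integral. Related twofold integrals for $\beta=1$ appear in Recher, Kieburg and Guhr (2010).

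**Proof of Theorem 1.** *Step 1: the inner moment.* We claim that, for fixed $a>0$ and uniformly in $v$,

$$U_a(t;n-1,\sigma')=A^a\Big(\frac n\nu\Big)^{\kappa_a}(1+O(\varepsilon)),\tag{11}$$

where
$$A=e^{\theta t-n}\Big(\frac n\theta\Big)^{n-1}\prod_l(1-\theta\sigma'_l)=e^{F(\theta)-n}\,n^{n-1}\,\theta\,\frac ZX .$$
The second expression follows from (9) at $x=\theta$ and $x=0$. With $b'_l=1/(s'_l-\theta)$, interlacing gives $0\le\sum b_j^k-\sum (b'_l)^k\le b_1^k$ for $k\ge1$.

Suppose first that $n>I^{3/5}$. Put $\ell^3=n/\theta^3+\sum b_j^3$. Lemma 5(b,d) gives $\ell^2/D\le C\varepsilon$. Since $1/\theta\le\ell$ and $b_1\le\ell$,
$$\Big|t-\frac{n-1}\theta-\sum b'_l\Big|\le2\ell,\qquad \Big|\frac{n-1}{\theta^2}-\sum (b'_l)^2-D\Big|\le\ell^2 .$$
Lemma 4 with $N=n-1$ now gives (11).

Suppose next that $n\le I^{3/5}$. By Lemma 5, $\theta/\Delta=(\nu/(\Delta^2D))^{1/2}\le\varepsilon$, $\theta b_1\le\varepsilon$ and $\theta^2\sum b_j^2\le n\varepsilon$. Hence $n/\nu=1+O(\varepsilon)$, and $z=t-\sum b'_l$ satisfies $0\le\theta z-n\le\varepsilon$. By (A.2),
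$$|(1+x/z)^{n-1}e^{-\theta x}|\le\exp\Big(\frac{\theta^2|x|^2}{2n}+\frac{2\theta|x|}n\Big)\le e^2e^{\theta^2|x|^2/n}.$$
Let $AY$ be the value at $t$ of the characteristic polynomial of the $(n-1,\sigma')$ ensemble. Lemma 2, applied to $x^{n-1}$, gives $EY^r=1+O(\varepsilon)$ for each integer $r\ge1$. For large $k$ and all real $y$,
$$\big||y|^a-1-a(y-1)\big|\le C\big((y-1)^2+(y-1)^{2k}\big).$$
Thus $E|Y|^a=1+O(\varepsilon)$, which proves the upper bound in (11). The lower bound in this case is postponed to Step 3.

*Step 2: from (11) to the theorem.* Let $J(t)$ be the integral in Lemma 6 and put
$$\Phi(t)=\Gamma(\alpha)S(\alpha n)\Big(\frac{\alpha D}{2\pi}\Big)^{1/2}\Big(\frac{\theta_+}\theta\Big)^{\alpha-1}\frac{e^{\alpha F(\theta)}J(t)}{(\alpha\Delta^2D)^\alpha}.$$
Lemma 6(a) gives $\Phi=\Psi(1+O(I^{-1/2}))$. Lemmas 5(a,b) and 6(a) give

$$\log\Psi=-\alpha I+O(\log I).\tag{12}$$

Insert (11), with $a=2\alpha$ and $\kappa_a=3\alpha-1$, into (10), and apply Lemma 6(b). Collecting the factors gives

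$$\rho(t)=\alpha\Delta\,\Phi(t)(1+O(\varepsilon)).\tag{13}$$

We now differentiate $\Phi$ in $t$. We have $\dot\theta=-1/D$ and $\dot\theta_+=1/D_+$, while $\frac d{dt}F(\theta)=\theta$ and $\dot D=2(n/\theta^3+\sum b_j^3)/D$. By Lemma 5, the logarithmic derivatives of $\theta,\theta_+,\Delta$ and $D$ are all $O(\Delta I^{-1/2})$. With Lemma 6(a), this yields

$$\frac{d}{dt}\log\Phi=-\alpha\Delta(1+O(I^{-1/2})),\tag{14}$$

and the same formula holds for $\Delta\Phi$. Thus $\rho=-\dot\Phi(1+O(\varepsilon))$. As $t$ increases, $I$ increases to infinity and $\Phi\to0$. Integrating from $t$ to $\infty$ gives (6).

*Step 3: the remaining lower bound.* Using only the upper bound in (11), Step 2 already proves $\mathbb P(\lambda_{(1)}>t)\le Ce^{-\alpha I/2}$ for every ensemble with $I$ large. Passing from $(n,\sigma)$ to $(n-1,\sigma')$ decreases $h$, so it increases $I=\int(t-h)_+$. The event omitted from $U_a(t;n-1,\sigma')$ therefore has probability at most $Ce^{-\alpha I/2}$. It is empty if $n=1$ or $p=1$. By Cauchy–Schwarz it contributes $O(\varepsilon)$ to $E|Y|^a$. This completes (11), and hence (6).

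Finally, $I$ increases continuously from $0$ to $\infty$ on $(t_*,\infty)$. At the point where $I=I_0$, (6) and (12) bound the tail probability below by a constant depending only on $\beta$. Smaller probabilities require $I>I_0$, and then $|\log\mathbb P(\lambda_{(1)}>t)|\le CI$. ∎

**Proof of Theorem 2.** Here $\sigma'=(1,\dots,1)$, and we abbreviate $U_a(y)=U_a(y;n-1,\sigma')$. Factorization (A.1) and the inequality $t\vee\lambda_{(2)}\ge t$ give
$$E^Q[L^2]\le\int_t^\infty\rho(y)^2\,\frac{U_{2\beta}(y)}{U_\beta(y)^2}\,\frac{e^{\mu\alpha\Delta(y-t)}}{\mu\alpha\Delta}\,dy,$$
with $\Delta$ evaluated at $t$. We have $\kappa_{2\beta}-2\kappa_\beta=2\beta$, and $n/\nu\le\theta_+/\Delta$, where the right side decreases with the threshold. By (11), the ratio of moments is at most $(1+o(1))(\theta_+/\Delta)^{2\beta}$. Since $\Delta$ increases with the threshold, (13) and (14) give
$$\rho(y)\le(1+o(1))\,\alpha\Delta\,\mathbb P(\lambda_{(1)}>t)\,e^{-(1-o(1))\alpha\Delta(y-t)}$$
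uniformly in $y\ge t$. Integration proves (7).

In both special cases (3) shows that $I$ is of order $p$. In (ii), $\theta_\pm$ have distinct limits, so (7) is bounded. In (i), $\theta_-\to0$ and $\theta_+\to1-\beta/x$, so $\mu\to1$ and the right side of (7) tends to $1$. The conditional law has density $L/E^QL$ with respect to $Q$. This density has mean one and therefore tends to $1$ in $L^2(Q)$, which gives convergence in total variation. ∎

## Appendix A. Auxiliary lemmas

Put $\omega(y)=y-\log(1+y)$. We use the Marcinkiewicz–Zygmund bound
$$\Big\|\sum a_i(\xi_i-1)\Big\|_k\le C\Big(\sum|a_i|^2\Big)^{1/2}.$$

**Lemma 1.** *Formula (10) holds.*

*Proof.* We use three known facts. Write $|x|=\sum x_i$, and let $V$ be the Vandermonde product.

* (Forrester, 2013, (3.4) and (4.2).) Under a $1$-update, the positive zeros $\mu$ are replaced by interlacing positive zeros $\lambda$. Their conditional density is a constant multiple of
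$$V(\lambda)V(\mu)^{1-2\alpha}\prod_{i,k}|\lambda_i-\mu_k|^{\alpha-1}e^{-\alpha(|\lambda|-|\mu|)}.$$
If $0$ was a zero of multiplicity $r\ge1$, there is a further factor $\prod\lambda_i^{\alpha r-1}\prod\mu_k^{1-\alpha-\alpha r}$.
* (Dixon–Anderson; Forrester, 2010, Chapter 4.) If $w$ is Dirichlet$(a_1,a_2,\dots)$ and the $x_i$ are distinct, the zeros $x'$ of $\sum_iw_i\prod_{l\ne i}(\cdot-x_l)$ have interlacing density proportional to $V(x')\prod_{i,k}|x'_k-x_i|^{a_i-1}$.
* (Forrester, 2013, (3.16) and (3.18).) The Jack hypergeometric function $\mathcal B_p(x;y)={}_0\mathcal F_0^{(1/\alpha)}(x;y)$ is symmetric in each argument and under $x\leftrightarrow y$, and $\mathcal B_p(cx;y)=\mathcal B_p(x;cy)$. With all $a_i=\alpha$,
$$\mathcal B_p(x;y)=E\big[e^{y_p(|x|-|x'|)}\mathcal B_{p-1}(x';y_1,\dots,y_{p-1})\big].$$
Here $|x|-|x'|=\sum w_ix_i$, and repeated $x_i$ are allowed by continuity.

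First take every $\sigma_j=1$. By induction, the positive zeros $\mu$ of $P_{j-1}$ and $\lambda$ of $P_j$ have joint density proportional to
$$V(\lambda)V(\mu)\prod_{i,k}|\lambda_i-\mu_k|^{\alpha-1}e^{-\alpha|\lambda|}\times\begin{cases}\prod\lambda_i^{\alpha(n-j+1)-1},&j\le n,\\ \prod\mu_k^{\alpha(j-n)-1},&j>n,\end{cases}$$
and the Dixon–Anderson integral gives the ordered Laguerre density $g_{n,j}$ as the marginal of $\lambda$. Pad the positive zeros of $P_j$ with zeros to length $j$. The backward transition is then $x\mapsto x'$ with all $a_i=\alpha$.

Changing the $j$th parameter from $1$ to $\sigma_j$ multiplies the law by $s_j^{\alpha n}e^{-\alpha(s_j-1)(|\lambda|-|\mu|)}$. By the recursion, the density for general $\sigma$ is
$$g_{n,p}(\lambda)\,e^{\alpha|\lambda|}\,\mathcal B_p(s;-\alpha\lambda)\prod_js_j^{\alpha n}.$$
The Laguerre normalizing constants give, as in JLX,

$$g_{n,p}(\lambda)=\frac{\alpha^{\alpha(n+p-1)}\Gamma(\alpha)}{\Gamma(\alpha n)\Gamma(\alpha p)}\lambda_1^{\alpha(p-n+1)-1}e^{-\alpha\lambda_1}\prod_{i=2}^n(\lambda_1-\lambda_i)^\beta\,g_{n-1,p-1}(\lambda_2,\dots),\tag{A.1}$$

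where the product includes any zero eigenvalues.

Apply the recursion with $x=s$ to separate $\lambda_1=t$, and integrate over the other eigenvalues. Since $\prod s'_l=\prod s_j\sum w_j\sigma_j$, we obtain
$$\rho(t)=\frac{\alpha^{\alpha(n+p-1)}\Gamma(\alpha)}{\Gamma(\alpha n)\Gamma(\alpha p)}\,t^{\alpha(p-n+1)-1}\prod_j s_j^\alpha\;E\Big[\frac{e^{-\alpha t\sum w_js_j}\,U_\beta(t;n-1,\sigma')}{(\sum w_j\sigma_j)^{\alpha(n-1)}}\Big].$$
This is (10), because
$$\langle g\rangle_t=\frac{t^{\alpha p-1}\prod_j(\alpha s_j)^\alpha}{\Gamma(\alpha p)}E\big[e^{-\alpha t\sum w_js_j}g(tw)\big].\qquad∎$$

In Lemmas 2–4, $\theta>0$ is any number with $\theta\sigma_l<1$ for all the updates involved, and $b_l=\sigma_l/(1-\theta\sigma_l)$. We shall use

$$|(1+y)e^{-y}|\le e^{|y|^2/2},\qquad y\in\mathbb C,\tag{A.2}$$

which follows from $|1+y|^2=1+2\operatorname{Re}y+|y|^2$.

**Lemma 2.** *Let $P^*$ arise from a fixed $P$ by updates with parameters $\sigma_l$. Put $B=\sum b_l^2$ and $z=t-\sum b_l$, and assume $P(z)\neq0$. Suppose that $g(x)=e^{-\theta x}P(z+x)/P(z)$ satisfies $|g(x)|\le Ce^{m|x|^2/2}$ on $\mathbb C$, where $Bm<1$. Then for every integer $r\ge1$,*
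$$EP^*(t)^r=\Big[P(z)e^{\theta(t-z)}\prod_l(1-\theta\sigma_l)\Big]^r\Big(1+O\big(Bm(1-Bm)^{-C}\big)\Big).$$

*Proof.* *An exact identity.* Let $\pi_{il}$ exchange $x_i$ and $x_l$. The operators
$$\mathcal T_i=\partial_i+\frac1\alpha\sum_{l\ne i}\frac{1-\pi_{il}}{x_i-x_l},\qquad1\le i\le r,$$
commute (Dunkl, 1989), and $\sum\mathcal T_i=\sum\partial_i$. Put $\Pi=\prod_iP(x_i)$ and $R(x)=\sum_k\xi_k/(x-\lambda_k)$. For $\mathcal A\subset\{1,\dots,r\}$ we claim that
$$\Big(\prod_{l\in\mathcal A}\mathcal T_l\Big)\Pi=\Pi\,E\prod_{l\in\mathcal A}R(x_l).$$
Indeed, applying $\mathcal T_i$ with $i\notin\mathcal A$ to the right side gives
$$\Pi\sum_k\frac1{x_i-\lambda_k}E\Big[\Big(1+\frac{\xi_k}\alpha\frac\partial{\partial\xi_k}\Big)\prod_{l\in\mathcal A}R(x_l)\Big].$$
The gamma identity $E[\xi G(\xi)]=E[G(\xi)+\xi G'(\xi)/\alpha]$ completes the induction. Expanding (1) and iterating, we get
$$E\prod_iP^*(x_i)=\prod_{l}\prod_{i}(1-\sigma_l\mathcal T_i)\,\Pi .$$

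Translate all variables by $z$, extract $e^{\theta\sum x_i}$, and use Taylor's formula to evaluate at $x_i=\sum b_l$. The ratio of $EP^*(t)^r$ to the $r$th power in the statement becomes $\sum_{k\ge0}f_k(\mathcal T)g_k$. Here $f_k$ and $g_k$ are the homogeneous parts of degree $k$ of $\prod_{i,l}(1-b_lx_i)e^{b_lx_i}$ and $\prod_ig(x_i)$, respectively. Note that $f_0=g_0=1$ and $f_1=0$.

*A norm bound.* Use the norm $\|G\|^2=\pi^{-r}\int_{\mathbb C^r}|G|^2e^{-|x|^2}$, for which $\partial_i$ is adjoint to multiplication by $x_i$. Each divided difference has norm at most $\sqrt2$: in the unitary coordinate $u=(x_i-x_l)/\sqrt2$ it kills even powers and maps an odd power $u^j$ to $\sqrt2u^{j-1}$. The operator $\sum_ix_i(\mathcal T_i-\partial_i)=\alpha^{-1}\sum_{i<l}(1-\pi_{il})$ is also bounded. Expanding the squares therefore gives
$$\sum_i\|\mathcal T_iG\|^2\le(k+C)\|G\|^2$$
for $G$ homogeneous of degree $k$.

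The symmetric coefficient tensor of $f_k$ has squared Euclidean norm $\|f_k\|^2/k!$. Iteration and Cauchy–Schwarz yield $|f_k(\mathcal T)g_k|\le Ck^C\|f_k\|\|g_k\|$. Cauchy's estimate gives $|g_k(x)|\le C(em|x|^2/k)^{k/2}$, so $\|g_k\|^2\le Ck^Cm^k$. By (A.2), likewise $\|f_k\|^2\le Ck^CB^k$. Summing $Ck^C(Bm)^{k/2}$ over $k\ge2$ proves the lemma. ∎

For a nonconstant monic $P$ with real zeros, let $z$ be the unique point to their right at which $P'/P=\theta$. Define
$$y_i=\frac1{z-\lambda_i},\quad m_k=\sum_iy_i^k,\quad \Lambda(P)=\log P(z)-\theta z,\quad \mathbf x(P)=\Big(z,\frac1{m_2},\frac{m_3}{m_2^3}\Big).$$
With $\phi(u)=-\sum\omega(y_iu)$, we have $P(z+u)=\exp\{\Lambda(P)+\theta(z+u)+\phi(u)\}$. Vectors below are measured in the maximum norm.

**Lemma 3.** *Fix $a>0$. Suppose that $m=m_2$ is sufficiently small, $m_3\le2m^3$, and $b=\sigma/(1-\theta\sigma)\le1$. Put $\delta^2=b^2m^2+b^3m$ and $\varrho=b^2m^{3/2}+b^3m$. There is an event $\mathcal G$ such that*
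$$\Theta=\Big(\frac{e^{\Lambda(\tilde P)-\Lambda(P)}}{1-\theta\sigma}\Big)^a1_{\mathcal G},\qquad\eta=\mathbf x(\tilde P)-\mathbf x(P)-(b,-b^2,b^3)$$
*satisfy $|\eta|\le1$ on $\mathcal G$ and, for every $k\ge2$,*
$$\mathbb P(\mathcal G^c)\le C(bm^{1/4})^k,\qquad E\Theta=1+\kappa_ab^2m+O(\delta^2),$$
$$|E\Theta\eta|\le C\varrho,\qquad E\Theta|\eta|^k\le C\delta^k.$$

*Proof.* Since $y_i\le m_3^{1/3}$, we have $m_k\le(2m)^k$ for $k\ge3$. Put $e_k=\sum(\xi_i-1)y_i^k$ and
$$Y=1+m^{-1/2}|e_1|+\sum_{k\ge2}(4m)^{-k}|e_k|.$$
Each moment of $Y$ is bounded by a constant. Thus $\mathcal G=\{bY\le m^{-1/4}\}$ satisfies the probability bound.

Let $e(u)=\sum(\xi_i-1)y_i/(1+y_iu)$. For complex $|u|\le3$, the power series give
$$\phi'=-mu+O(m^3|u|^2),\quad\phi''=-m+O(m^3|u|),\quad\phi'''=2m_3+O(m^4|u|).$$
They also give $\phi^{(k)}=O(m^k)$ for $k=4,5$, $e=O(m^{1/2}Y)$, and $e^{(k)}=O(m^{k+1}Y)$ for $1\le k\le3$. For complex $\tau$ put
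$$R=-b(\phi'+\tau e),\qquad\phi_\tau=\phi+\log(1+R).$$
By (1),
$$\log\tilde P(z+u)-\theta(z+u)=\Lambda(P)+\log(1-\theta\sigma)+\phi_1(u).$$

*Dependence on the noise.* Let $|\tau|\le r:=1/(C_0bm^{1/2}Y)$ with $C_0$ large, and put $\chi=b+m^{1/2}$. Then
$$|R|\le\tfrac1{10},\quad R'=bm+O(m^{3/2}),\quad R''=O(m^{5/2}),\quad R'''=O(m^{7/2}).$$
Compare $\phi_\tau'$ with $-mu$ on $|u|=2$. By Rouché's theorem it has exactly one zero $u(\tau)$ in $|u|<2$. This zero is analytic in $\tau$ and is $O(\chi)$. At it, $\phi_\tau''=-m+O(m^2\chi)$ and $\phi_\tau'''=2m_3+O(m^3\chi)$. Hence the analytic vector
$$W(\tau)=\Big(u,\ -\frac1{\phi_\tau''}-\frac1m,\ -\frac{\phi_\tau'''}{2(\phi_\tau'')^3}-\frac{m_3}{m^3},\ \frac{\phi_\tau(u)-\phi_\tau(0)}m\Big)\Big|_{u=u(\tau)}$$
is $O(\chi)$. On $\mathcal G$ we have $r\ge2$. Cauchy's estimates give

$$W'(0)=O(\chi bm^{1/2}Y),\qquad W(1)=W(0)+W'(0)+O(\varrho Y^2)\ \text{ on }\mathcal G.\tag{A.3}$$

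The first bound holds everywhere. By implicit differentiation, $W'(0)$ is linear in the $\xi_i-1$ with deterministic coefficients, so it has mean zero.

On $\mathcal G$, $u(1)$ is real by uniqueness. The point $z+u(1)$ lies to the right of the zeros of $P$, and $1+R>0$ there. The last factor of (1) is increasing on that half-line, so the point also lies to the right of the zeros of $\tilde P$. Thus the first three coordinates of $W(1)$ equal $\mathbf x(\tilde P)-\mathbf x(P)$, and $\Theta=(1-be_1)^ae^{amW_4(1)}$.

*The noiseless update.* Take $\tau=0$. Then $R'=O(bm)$, so $u(0)=O(b)$. Write $\phi_0(b+v)=\phi(v)+\psi(v)$, where
$$\psi(v)=-\int_0^bx\,\phi''(v+x)\,dx-\omega(R(b+v)).$$
At $v=u(0)-b$ we have
$$R=O(b^2m),\quad R'=bm+O(b^2m^3),\quad R''=-2bm_3+O(b^2m^4),\quad R'''=O(bm^4).$$
Consequently
$$\psi=\tfrac12b^2m+O(m\delta^2),\qquad\psi'=O(m\delta^2),$$
$$\psi''=-b^2m^2+O(m^2\delta^2),\qquad\psi'''=2b^3m^3+6b^2mm_3+O(m^3\delta^2).$$
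The equation $\phi'(v)=-\psi'(v)$ gives $v=O(\delta^2)$. Therefore, at $u(0)$,
$$-\phi_0''=m\big(1+b^2m+O(m\delta^2)\big),\qquad\tfrac12\phi_0'''=m_3(1+3b^2m)+b^3m^3+O(m^3\delta^2).$$
It follows that $W(0)=(b,-b^2,b^3,b^2/2)+O(\delta^2)$.

*Conclusion.* On $\mathcal G$, (A.3) now shows that $\eta_i=W_i'(0)+O(\varrho Y^2)$, $|\eta|\le Cm^{1/4}$, $|\eta|\le C\delta Y$ and $\Theta=1+O(bm^{1/2}Y)$. More precisely,
$$\Theta=1-abe_1+\tfrac12a(a-1)b^2e_1^2+\tfrac12ab^2m+amW_4'(0)+O(\delta^2Y^4).$$
Take expectations, using $Ee_1^2=m/\alpha$ and $(\chi bm^{1/2})(bm^{1/2})=\varrho$. Removing the restriction to $\mathcal G$ from the polynomial terms costs $O(\delta^2)$, because $E[Y^j;\mathcal G^c]\le Cb^8m^2$ for each fixed $j$. ∎

**Lemma 4.** *Fix $a>0$. Let $N\ge1$ and $\ell^3\ge N/\theta^3+\sum b_j^3$, and suppose $|t-N/\theta-\sum b_j|\le2\ell$. Put $\mathcal D=N/\theta^2-\sum b_j^2$. If $d=\mathcal D/\ell^2$ is sufficiently large, then*
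$$U_a(t;N,\sigma)=\Big[e^{\theta t}\Big(\frac N{e\theta}\Big)^N\prod_j(1-\theta\sigma_j)\Big]^a\Big(\frac N{\theta^2\mathcal D}\Big)^{\kappa_a}(1+O(1/d)).$$

*Proof.* Rescale so that $\ell=1$. Then $b_j\le1$. Define
$$\mathbf x_j=(t_j,d_j,T_j)=\Big(\frac N\theta,\frac N{\theta^2},\frac N{\theta^3}\Big)+\sum_{l\le j}(b_l,-b_l^2,b_l^3),\qquad A_j=e^{\Lambda(P_j)+\theta t}\prod_{l>j}(1-\theta\sigma_l).$$
Then $\mathbf x(P_0)=\mathbf x_0$, $T_j\le1$ and $d_j\ge d_p=d$. The claimed main term is $\mathcal M=A_0^a(d_0/d)^{\kappa_a}$. Let $\mathcal F_j$ be generated by the first $j$ updates.

*Step 1: a conditional bound.* Suppose $|\mathbf x(P_j)-\mathbf x_j|\le2$, and use the quantities $z,m=m_2,\phi$ attached to $P_j$. Then $t-\sum_{l>j}b_l=z+u$ with $|u|\le4$. Since $y_i\le\sqrt m$, this point lies to the right of the zeros and $\phi(u)=O(1/d_j)$. By (A.2), the function $g$ of Lemma 2 satisfies
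$$|g(x)|\le Ce^{m(|x|+4)^2/2}\le Ce^{(m+m^2)|x|^2/2}.$$
Here $m+m^2\le1/(d_j-3)$ and $B=d_j-d$, so $1-B(m+m^2)\ge1/d_j$. Lemma 2 with an even $r\ge2a$ gives

$$E\big[|P_p(t)|^{2a}\mid\mathcal F_j\big]\le CA_j^{2a}d_j^{\,C}.\tag{A.4}$$

*Step 2: a change of measure.* Let $\tau$ be the first $j$ at which either the event $\mathcal G_j$ of Lemma 3 fails or $|\mathbf x(P_j)-\mathbf x_j|>1$. Put $\tau=\infty$ if there is none. Lemma 3 applies to each step $j\le\tau$, with $1/m=d_j+O(1)$. Since $d_{l-1}-d_l=b_l^2\le1$ and $\sum b_l^3\le1$, comparison with integrals gives
$$\sum_{l\le j}\delta_l^2\le\frac C{d_j},\qquad\sum_{l\le j}\varrho_l\le\frac C{\sqrt{d_j}},\qquad\sum_{l\le j}\frac{b_l^2}{d_l}=\log\frac{d_0}{d_j}+O(1/d_j).$$
With $N_l=E[\Theta_l\mid\mathcal F_{l-1}]$, it follows that

$$\prod_{l\le j}N_l=(d_0/d_j)^{\kappa_a}(1+O(1/d_j))\quad\text{on }\{\tau\ge j\}.\tag{A.5}$$

Let $\hat{\mathbb P}$ have density $\prod_{l\le\tau\wedge p}\Theta_l/N_l$. Under this measure no $\mathcal G_l$ with $l\le\tau$ fails. The stopped error $\sum_{l\le j\wedge\tau}\eta_l$ has compensator at most $Cd^{-1/2}\le1/2$. By Burkholder's inequality, its martingale part has $L^k$ norm at most $Cd_j^{-1/2}$. Hence $\hat{\mathbb P}(\tau\le j)\le Cd_j^{-k/2}$ for every $k$. Summing over dyadic ranges of $d_\tau$, we get, for each fixed $C'\ge0$,

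$$\hat E[d_\tau^{C'};\ \tau\le p]=O(1/d).\tag{A.6}$$

*Step 3: the three contributions.* Note that $\Theta_j=(A_j/A_{j-1})^a1_{\mathcal G_j}$.

On $\{\tau=\infty\}$, Step 1 with $j=p$ gives $\lambda_{(1)}<t$ and $P_p(t)=A_p(1+O(1/d))$. By (A.5) and (A.6), this event contributes $\mathcal M(1+O(1/d))$ to $U_a$.

On $\{\tau=j\}\cap\mathcal G_j$ we have $|\mathbf x(P_j)-\mathbf x_j|\le2$. By (A.4)–(A.6), these events together contribute at most $C\mathcal M\hat E[d_\tau^C;\tau\le p]=O(\mathcal M/d)$.

On $\{\tau=j\}\cap\mathcal G_j^c$, apply Cauchy–Schwarz conditionally on $\mathcal F_{j-1}$, and then (A.4) and (A.5) at time $j-1$. For $k$ large, the total contribution is at most
$$C\mathcal M\sum_jd_j^{\,C'}(b_jd_j^{-1/4})^k\le C\mathcal M\sum_jb_j^2d_j^{-2}=O(\mathcal M/d),$$
where $C'$ does not depend on $k$. ∎

We now return to the notation of Section 4, with $I$ large. Put $x_0=\theta+D^{-1/2}$ and $w_0=\theta_+-D_+^{-1/2}$.

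**Lemma 5.** *The following bounds hold.*

(a) $2I\le\Delta^2D_\pm\le100I^2$, $\ F'(x_0)\ge\sqrt D/5$, *and* $F'(w_0)\ge\sqrt{D_+}/5$.

(b) $n\Delta/\theta_+\le\nu\le n$, $\ \nu\ge\min(2I,n/2)$, $\ \theta\Delta D\ge\sqrt I$, *and* $\theta_+/\theta\le CI$.

(c) $b_j\le1/\Delta$, $\ \sum b_j^2\le n/(\theta\theta_+)$, *and* $\sum s_jb_j^3\le\sum s_jb_j^2c_j=\theta D/\Delta$.

(d) $n/\theta^3+\sum b_j^3\le D/\theta+D/\Delta\le D^{3/2}(\nu^{-1/2}+I^{-1/2})$.

*Proof.* The function $w(h(w)-t)=n-p-tw+\sum s_j/(s_j-w)$ vanishes at $\theta_\pm$. Taking its second divided difference gives

$$F'(w)=\frac{(w-\theta)(\theta_+-w)}w\sum_j\frac{s_jb_jc_j}{s_j-w}.\tag{A.7}$$

This and $h(\theta)=h(\theta_+)$ imply

$$\theta D=\Delta\sum s_jb_j^2c_j,\qquad\theta_+D_+=\Delta\sum s_jb_jc_j^2,\qquad\sum b_jc_j=\frac n{\theta\theta_+}.\tag{A.8}$$

Since $b_j\le c_j$, (c) follows. So does the first assertion of (b), because $\nu=n-\theta^2\sum b_j^2$.

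The concave function $F'$ lies below its tangents at $\theta_\pm$, so $2I\le\Delta^2D_\pm$. If $\Delta\le\theta$ then $\nu\ge2I$, and otherwise $\nu\ge n/2$. In particular $\nu\ge1/2$ and $\theta\Delta D\ge\sqrt I$. Part (d) follows from the identity $n/\theta^3+\sum b_j^3=(D+\sum s_jb_j^3)/\theta$.

Next, (A.8) gives $D_+\ge\Delta b_jc_j^2=\Delta c_j^3/(1+\Delta c_j)$. Considering $\Delta c_j\ge1$ and $\Delta c_j<1$ separately shows that $c_j\le\sqrt{2D_+}$. Thus $s_j-w_0\le(1+\sqrt2)/c_j$. Also $x_0\le(1+\sqrt2)\theta$ and $D_\pm^{-1/2}\le\Delta/2$. Substitution in (A.7) gives the two lower bounds for $F'$.

Finally, concavity gives $I\ge\frac12\Delta\max F'$, which completes (a). The last bound in (b) follows from $\Delta/\theta=(\Delta^2D/\nu)^{1/2}$. ∎

Let $\mathcal C_+$ be the wedge $\{w_0+re^{\pm i\pi/4}:r\ge0\}$, oriented upward. Let $\mathcal C_-$ run from $0$ to $x_0$ and then along $x_0+re^{-i\pi/4}$. Define
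$$J(t)=\frac1{2\pi i}\int_{\mathcal C_+}e^{-\alpha F(w)}\,dw .$$
This integral is real and does not depend on the position of the vertex in $(0,s_1)$.

**Lemma 6.** (a) *We have $C^{-1}\le K\le C$, and*
$$J=\frac{Ke^{-\alpha F(\theta_+)}}{\sqrt{2\pi\alpha D_+}}(1+O(I^{-1/2})),\qquad\frac{d}{dt}\log J=-\alpha\theta_++O(D_+^{-1/2}).$$

(b) *We have*
$$\big\langle X^{-\alpha(n+1)}Z^{2\alpha}\big\rangle_t=\Big(\frac{\theta D}\Delta\Big)^{2\alpha}\frac{\alpha e^{\alpha n}\Delta(\theta\theta_+)^{\alpha-1}}{n^{\alpha(n+1)-1/2}\sqrt D}\,e^{-\alpha F(\theta)}J\,(1+O(I^{-1/4})).$$

*Proof.* *Step 1: decay on the contours.* For $y=re^{\pm i\pi/4}$ we have $\operatorname{Re}\omega(y)\ge0\ge\operatorname{Re}\omega(-y)$. These are the inequalities $e^s\ge1+s+s^2/2$ and $e^{-s}\le1-s+s^2/2$ at $s=\sqrt2r$. For real $x\in(0,s_1)$,
$$F(x+u)-F(x)-F'(x)u=n\,\omega(u/x)-\sum_j\omega\big(-u/(s_j-x)\big),$$
so the left side has nonnegative real part when $\arg u=\pm\pi/4$.

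Put $\zeta_-=\sqrt D(x-\theta)$ for $x\in\mathcal C_-$ and $\zeta_+=\sqrt{D_+}(w-\theta_+)$ for $w\in\mathcal C_+$. Concavity of $F'$ gives $F''\ge D$ on $(0,\theta]$ and $F(w_0)\ge F(\theta_+)-1/2$. With Lemma 5(a), we obtain

$$\operatorname{Re}F-F(\theta_\pm)\ge|\zeta_\pm|/C-C\quad\text{on }\mathcal C_\pm.\tag{A.9}$$

Polynomials in $|\zeta_\pm|$ therefore have bounded integrals against $|e^{-\alpha(F-F(\theta_\pm))}d\zeta_\pm|$. On $\mathcal C_-$ this remains true with the extra weight $|x/\theta|^{\alpha-1}(1+\log_+|\theta/x|)$. Indeed, $x/\theta=1+\zeta_-/\sqrt\nu$ with $\nu\ge1/2$, and the singularity at $x=0$ is integrable.

*Step 2: the integral over $\mathcal C_+$.* Put $a_j=\sqrt{D_+q_j}$ and $G_+(u)=-\sum\omega(-a_ju)$. By (A.8), $a_j^2=c_j^2-b_jc_j\theta/\theta_+$, so $0\le c_j-a_j\le b_j$.

The functions $F(\theta_++u)-F(\theta_+)$ and $G_+(u)$ agree to second order at $0$. The $c$-derivative of $\omega(-cu)-c^2u^2/2$ is $c^2u^3/(1-cu)$, and $|1-cu|\ge1/\sqrt2$ on the contour. By (A.8), the two functions differ by at most
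$$C|u|^3\Big(\frac n{\theta_+^3}+\sum b_jc_j^2\Big)\le C|u|^3\frac{D_+}\Delta\le CI^{-1/2}|\zeta_+|^3.$$
At $u=-D_+^{-1/2}$ we have $G_+\ge-1/2$ and $G_+'\ge\sqrt{D_+}/2$, so $G_+$ also satisfies the lower bound (A.9). Laplace inversion for $\sum a_j(\xi_j-1)$ gives

$$\frac1{2\pi i}\int_{\mathcal C_+}e^{-\alpha G_+(w-\theta_+)}dw=\frac K{\sqrt{2\pi\alpha D_+}},\tag{A.10}$$

and hence $K\le C$.

The sum defining $K$ has mean zero, variance one and bounded fourth moment. It therefore puts mass at least $1/C$ on each of $(-C,0)$ and $(0,C)$. As a sum of independent gamma variables it is self-decomposable, and every self-decomposable law is unimodal (Yamazato, 1978). Thus $K\ge1/C$.

Comparing the two integrals proves the formula for $J$. Differentiating under the integral with the contour held fixed, and using (A.9), proves the rest of (a).

*Step 3: the integral over $\mathcal C_-$.* Put $G_-(u)=\nu\,\omega(u/\theta)$. It satisfies (A.9), because $G_-''\ge D$ on $(-\theta,0]$ and $G_-'(D^{-1/2})\ge\sqrt D/3$. Moreover,
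$$F(\theta+u)-F(\theta)-G_-(u)=\sum_j\big[\theta^2b_j^2\,\omega(u/\theta)-\omega(-b_ju)\big].$$
The quadratic terms cancel, and $|1-b_ju|\ge1/2$ on the contour. Since $\sum(b_j^2/\theta+b_j^3)\le D/\Delta$, this difference is $O(I^{-1/2}|\zeta_-|^3(1+\log_+|\theta/x|))$. The integral with $G_-$ is a gamma integral, so

$$\int_{\mathcal C_-}x^{\alpha-1}e^{-\alpha F(x)}dx=\frac{\theta^{\alpha-1}e^{-\alpha F(\theta)}}{\sqrt{\alpha D}}H(\nu)(1+O(I^{-1/2})),\qquad H(y)=\frac{e^{\alpha y}\Gamma(\alpha y+\alpha)}{(\alpha y)^{\alpha y+\alpha-1/2}}.\tag{A.11}$$

Here we used Stirling's expansion, which shows that $H$ is bounded above and below on $[1/2,\infty)$ and that $(\log H)'=O(y^{-2})$. By Lemma 5, $1/\nu-1/n\le1/(\theta\theta_+D)\le I^{-1/2}$. We may therefore replace $H(\nu)$ by $H(n)$.

*Step 4: a double integral.* Put $M[g]=\langle X^{-\alpha(n+1)}g\rangle_t$. For a polynomial $g$ we claim that

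$$M[g]=\frac{\alpha^{\alpha(n+1)+1}}{2\pi i\,\Gamma(\alpha(n+1))}\int_{\mathcal C_+}\!\int_{\mathcal C_-}(w-x)(wx)^{\alpha-1}e^{-\alpha F(w)-\alpha F(x)}\,Eg(\hat v)\,dx\,dw,\tag{A.12}$$

where $\hat v_j=s_j\xi_j/((s_j-w)(s_j-x))$. To prove this, write
$$X^{-\alpha(n+1)}=\frac{\alpha^{\alpha(n+1)}}{\Gamma(\alpha(n+1))}\int_0^\infty r^{\alpha(n+1)-1}e^{-\alpha rX}dr.$$
For fixed $r$, the function $t\mapsto\langle e^{-\alpha rX}g\rangle_t$ is a finite linear combination of convolutions of gamma densities. Its integral against $e^{\alpha zt}$ is
$$\prod_j\Big(\frac{s_j}{s_j-z+r\sigma_j}\Big)^\alpha\,Eg\Big(\Big(\frac{\xi_j}{s_j-z+r\sigma_j}\Big)_j\Big).$$
This transform continues analytically off $[2\sqrt r,\infty)$ and vanishes at infinity. We may therefore invert it along the hyperbola $z=w+r/w$, $\arg w=\pi/4$, which meets the real axis at $\sqrt{2r}$.

Put $x=r/w$. Then $dz\,dr=(w-x)\,dw\,dx$ and $s_j-z+r\sigma_j=(s_j-w)(s_j-x)/s_j$. We obtain (A.12) as an absolutely convergent integral over the rays $\arg w=\pi/4$ and $\arg x=-\pi/4$. The integral with both variables on the lower ray vanishes by antisymmetry. Subtracting it and deforming the contours proves the claim.

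Now take $g=1$. On the contours,
$$(w-x)w^{\alpha-1}=\Delta\theta_+^{\alpha-1}\big(1+O(I^{-1/2}(1+|\zeta_-|+|\zeta_+|)^C)\big).$$
Steps 1–3 give

$$M[1]=\frac{\alpha e^{\alpha n}\Delta(\theta\theta_+)^{\alpha-1}}{n^{\alpha(n+1)-1/2}\sqrt D}\,e^{-\alpha F(\theta)}J\,(1+O(I^{-1/2})).\tag{A.13}$$

*Step 5: concentration of $Z$.* We have $1-\Delta b_j=b_j/c_j$ and $\theta D=t-\sum s_jb_j^2$. Hence, on $\{\sum v_j=t\}$,
$$Z=\frac{\theta D}\Delta(1+Y),\qquad Y(v)=\frac1{\theta D}\sum_j\Big(s_jb_j^2-\frac{b_j}{c_j}v_j\Big).$$
Substituting $\hat v$ gives
$$Y(\hat v)=\frac1{\theta D}\sum_js_jb_j^2(1-\xi_j\chi_j),\qquad\chi_j=\frac{(s_j-\theta)(s_j-\theta_+)}{(s_j-x)(s_j-w)}.$$
On the contours, $|\chi_j|\le C$ and $|\chi_j-1|\le C(b_j|x-\theta|+c_j|w-\theta_+|)$. By Lemma 5(c), the mean of $Y(\hat v)$ is $O(I^{-1/2}(|\zeta_-|+|\zeta_+|))$. Since $s_jb_j\le\theta_+/\Delta$, the squared $L^{2k}$ norm of its centered part is at most
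$$\frac C{(\theta D)^2}\sum_js_j^2b_j^4\le\frac{C\theta_+}{\theta D\Delta^2}=C\Big(\frac1{\Delta^2D}+\frac1{\theta\Delta D}\Big)\le CI^{-1/2}.$$

Taking absolute values in (A.12), and using (A.9), (A.13) and $K\ge1/C$, we get $M[Y^{2k}]\le CI^{-k/2}M[1]$. Finally, $M$ is integration against a positive measure on which $Y\ge-1$, and $|(1+Y)^{2\alpha}-1|\le C(|Y|+Y^{2k})$ for $k\ge\alpha$. Hence $M[(1+Y)^{2\alpha}]=M[1](1+O(I^{-1/4}))$. With (A.13), this proves (b). ∎

## References

- Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
- Baslingker, J., Basu, R., Bhattacharjee, S. and Krishnapur, M. (2025). Optimal tail estimates in β-ensembles and applications to last passage percolation. *Probab. Math. Phys.* 6.
- Batson, J., Spielman, D. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.
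- Borot, G. and Guionnet, A. (2013). Asymptotic expansion of β matrix models in the one-cut regime. *Comm. Math. Phys.* 317.
- Borot, G. and Nadal, C. (2012). Right tail asymptotic expansion of Tracy–Widom beta laws. *Random Matrices Theory Appl.* 1.
- Desrosiers, P. (2009). Duality in random matrix ensembles for all β. *Nuclear Phys. B* 817.
- Duan, X. (2027). Tail asymptotics of the Tracy–Widom β distribution to all orders. arXiv:2612.41254.
- Dumaz, L. and Virág, B. (2013). The right tail exponent of the Tracy–Widom β distribution. *Ann. Inst. H. Poincaré Probab. Statist.* 49.
- Dunkl, C. F. (1989). Differential-difference operators associated to reflection groups. *Trans. Amer. Math. Soc.* 311.
- Forrester, P. J. (2010). *Log-Gases and Random Matrices*. Princeton University Press.
- Forrester, P. J. (2012). Spectral density asymptotics for Gaussian and Laguerre β-ensembles in the exponentially small region. *J. Phys. A* 45.
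- Forrester, P. J. (2013). Probability densities and distributions for spiked and general variance Wishart β-ensembles. *Random Matrices Theory Appl.* 2. Equation numbers refer to arXiv:1101.2261.
- Husson, J. and McKenna, B. (2023). Large deviations for the largest eigenvalue of generalized sample covariance matrices. arXiv:2302.02847.
- Jiang, T., Leder, K. and Xu, G. (2017). Rare-event analysis for extremal eigenvalues of white Wishart matrices. *Ann. Statist.* 45. arXiv:1408.6892.
- Maillard, A. (2021). Large deviations of extreme eigenvalues of generalized sample covariance matrices. *EPL* 133.
- Recher, C., Kieburg, M. and Guhr, T. (2010). Eigenvalue densities of real and complex Wishart correlation matrices. *Phys. Rev. Lett.* 105.
- Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41.
- Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* 6.
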